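# The number of reversals of the optimal decision in a sequential selection process mixing quantity discounts and quantity premiums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ units have to be bought by a deadline and that each day's price list is drawn independently from $K$ given lists. Ikuta showed that the optimal order is monotone in the time remaining if all lists have quantity discounts, and also if all have quantity premiums. We determine the worst case when the two kinds are mixed. For every fixed $N\ge2$, the optimal order for one list in one state can change $\Theta(K^{N-1})$ times, and the whole decision rule can change $\Theta(K^N)$ times. The upper bounds hold for arbitrary lists and any discount factor. The lower bounds are attained without time discounting, using only $\lceil\log_2N\rceil+2$ quantity-discount lists. The same orders are obtained for the target attacking problem and for the stochastic knapsack problem with a deadline. The results concern exactly optimal decisions, and the differences in value between the competing actions in the examples are very small.

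## CONTENTS

1. INTRODUCTION
2. DERIVATION OF AN UPPER BOUND
3. A PROCESS ATTAINING THE ORDER OF THE BOUND
   - 3.1 Definition of the process
   - 3.2 Analysis of the process
4. APPLICATIONS
   - 4.1 Target attacking problem
   - 4.2 Purchasing problem
   - 4.3 Knapsack problem with a deadline

REFERENCES

## 1. INTRODUCTION

This paper examines how far the monotonicity in time proved by Ikuta {4, sections 4.1 and 4.2} can be extended. Both of those sections treat a process of the following form. The state $i\in\{0,1,\dots,N\}$, $N\ge2$, is the number of units remaining. In each period one of $K$ *types* is observed, type $k$ with probability $p_k$, independently of the past. Using $r\le i$ units then brings an immediate reward $h_k(r)$, where $h_k(0)=0$. Time is counted backward, and all remaining units are used at time $0$. With a discount factor $0<\beta\le1$, the maximum expected reward satisfies

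$$v_i(0)=\sum_kp_kh_k(i),\qquad v_i(t)=\sum_kp_k\max_{0\le r\le i}\{h_k(r)+\beta v_{i-r}(t-1)\}. \tag{1.1}$$

Following {4}, we call (1.1) the fundamental expression, or FE. Let $a_t(i,k)$, $t\ge1$, be the least $r$ attaining the maximum in it.

**DEFINITION 1** A *reversal* of the decision $(i,k)$ is a time $t$ with $a_{t+1}(i,k)\ne a_t(i,k)$. A *change of the rule* is a time at which some decision has a reversal. A type is *concave* or *convex* if $h_k$ is so. A process is *mixed* if $\beta=1$ and every $h_k$ is nondecreasing and is either concave or convex.

In purchasing, concave types correspond to quantity premiums and convex types to quantity discounts (section 4.2). If $\beta=1$ and the types are all concave or all convex, then $a_t(i,k)$ is monotone in $t$; see (4.1.7), (4.2.10) and (4.2.16) of {4}. A decision then has at most $N$ reversals, however large $K$ is.

One might expect that mixing the two cases adds only a few reversals for each type. We shall show that in the worst case each additional unit *multiplies* their number by a factor of order $K$. Let $S(N,K)$ be the largest number of reversals of one decision, and $S^*(N,K)$ the largest number of changes of the rule, among mixed processes with at most $K$ types. Our main result is that, for $K\ge4N^2$,

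$$\Big(\frac K{3N^2}\Big)^{N-1}\le S(N,K)\le N^2(3N^4K)^{N-1}, \tag{1.2}$$

$$\Big(\frac K{3N^2}\Big)^{N}\le S^*(N,K)\le(3N^4K)^{N}. \tag{1.3}$$

The upper bounds need no assumption on the $h_k$. As far as the exponent of $K$ is concerned, a mixture of the two monotone cases is therefore as irregular as an arbitrary process. Earlier work on monotonicity and its failure is discussed in section 4.

We first prepare three lemmas. The first two are discrete forms of the classical argument based on Rolle's theorem.

**DEFINITION 2** For a real sequence $f$ on an interval of integers, the *crossing number* $\mathrm{cr}(f)$ is the number of $t$ such that exactly one of $f(t)$ and $f(t+1)$ is positive.

**LEMMA 1** If $f(t+1)=G_t(f(t))$ with every $G_t$ nondecreasing, and $g(t)=G_t(0)$, then $\mathrm{cr}(f)\le1+\mathrm{cr}(g)$.

**PROOF** If $f(t)\le0<f(t+1)$, then $g(t)\ge f(t+1)>0$. If $f(t)>0\ge f(t+1)$, then $g(t)\le f(t+1)\le0$. These two kinds of crossing alternate, so $g$ has a crossing between any two successive crossings of $f$. Q.E.D.

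**LEMMA 2** Suppose $V(t+1)=AV(t)$ on an interval, where $A$ is an $n\times n$ triangular matrix with nonnegative diagonal. Then $\mathrm{cr}(cV)\le n$ on that interval for every row vector $c$.

**PROOF** Let $f_j(t)=c(A-A_{11}I)\cdots(A-A_{jj}I)V(t)$, with $f_0=cV$. Then $f_{j-1}(t+1)=A_{jj}f_{j-1}(t)+f_j(t)$, so lemma 1 gives $\mathrm{cr}(f_{j-1})\le1+\mathrm{cr}(f_j)$. By the Cayley–Hamilton theorem, $f_n=0$. Q.E.D.

**DEFINITION 3** A *shortage function* is here a finite sum of terms $w(q-x)^+$, with weights $w>0$ and thresholds $q$.

The proofs in {4} use the monotonicity of certain differences of two shortage functions (lemma 2(d) there). The next lemma shows that unrestricted differences can drive a counter. Fix an integer $m\ge2$ and put $B=8m^N$. For $1\le l<N$, writing $n=m^{N-l}$, define

$$f_l(x)=2n\sum_{a=1}^m(an-1-x)^+,\qquad g_l(x)=n\sum_{a=1}^m\big[(an-2-x)^++(an-x)^+\big]. \tag{1.4}$$

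Also let $f_0=g_0=0$ and

$$g_N(x)=\sum_{j=1}^{m-1}(j-\tfrac12-x)^+. \tag{1.5}$$

**LEMMA 3** (a) All thresholds in (1.4) and (1.5) lie in $[0,B]$, and the sum of all their weights is less than $B$.

(b) Let $x_i(s)=s\bmod m^{N-i+1}$. For $1\le i\le N$ and $0\le s<m^N-1$,

$$x_i(s+1)=x_i(s)+1+(f_{i-1}-g_{i-1})(x_{i-1}(s)). \tag{1.6}$$

**PROOF** (a) The thresholds lie in $[0,m^N]$. The weights add up to $4(m^2+\dots+m^N)+m-1<8m^N$.

(b) The case $i=1$ is clear. For integers $x$ and $q$, the quantity $(q-1-x)^+-2(q-x)^++(q+1-x)^+$ is $1$ if $x=q$ and $0$ otherwise. Hence $(g_l-f_l)(x_l(s))$ equals $n=m^{N-l}$ if $s\equiv-1\pmod n$ and equals $0$ otherwise. This is (1.6) for $i=l+1$. Q.E.D.

## 2. DERIVATION OF AN UPPER BOUND

**THEOREM 1** For any real-valued $h_1,\dots,h_K$ with $h_k(0)=0$ and any $0<\beta\le1$,

(a) each decision has at most $N^2(3N^4K)^{N-1}$ reversals;

(b) there are at most $(3N^4K)^N$ changes of the rule.

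**REMARK 1** The bounds do not depend on the horizon or on the sizes of the probabilities and rewards.

**LEMMA 4** For $1\le n\le N$, $0\le a,b\le n$ and any real $\rho$,

$$\mathrm{cr}(v_a-v_b-\rho)\le(3N^4K)^{n-1}. \tag{2.1}$$

**PROOF** We have $v_0=0$, and $v_1(t+1)$ is a fixed nondecreasing function of $v_1(t)$. Thus $v_1$ is monotone in $t$, which proves the case $n=1$.

Let $n\ge2$, suppose (2.1) holds for $n-1$, and put $M=(3N^4K)^{n-2}$. It suffices to bound $\mathrm{cr}(\pm f)$ for $f=v_n-v_b-\rho$ with $b<n$. Define

$$\Gamma_t(z)=\sum_kp_k\max\Big\{\beta z,\ \max_{1\le r\le n}\big(h_k(r)+\beta v_{n-r}(t)\big)\Big\}.$$

Then $f(t+1)=G_t(f(t))$ for the nondecreasing function

$$G_t(z)=\Gamma_t(z+v_b(t)+\rho)-v_b(t+1)-\rho.$$

Let $g(t)=G_t(0)$. Lemma 1, applied to $G_t(z)$ and to $-G_t(-z)$, gives

$$\mathrm{cr}(\pm f)\le1+\mathrm{cr}(\pm g). \tag{2.2}$$

Consider all the maxima occurring in $v_1(t+1),\dots,v_{n-1}(t+1)$ and in $\Gamma_t(v_b(t)+\rho)$. Each of their entries is a constant plus $\beta v_a(t)$ for some $a<n$. The number of pairs of entries belonging to a common maximum is

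$$K\sum_{i=1}^n\binom{i+1}2\le KN^3=:Q.$$

By the induction hypothesis, the statement that the later entry of a pair exceeds the earlier one changes its truth value at most $M$ times. Hence the time axis splits into at most $QM+1$ intervals, on each of which the first maximizing entry of every maximum is fixed.

On such an interval the vector $V(t)=(1,v_1(t),\dots,v_{n-1}(t))^{\mathsf T}$ satisfies $V(t+1)=AV(t)$, where $A$ is a fixed lower triangular matrix with diagonal in $[0,1]$. Also $g(t)$ is a fixed linear function of $V(t)$. By lemma 2, each of $\pm g$ has at most $n$ crossings in each interval. There are at most $QM$ further crossings between intervals. So (2.2) yields

$$\mathrm{cr}(\pm f)\le(n+1)(QM+1)\le3NQM=(3N^4K)^{n-1}.$$

Q.E.D.

**PROOF of THEOREM 1** The action $a_t(i,k)$ is determined by the $\binom{i+1}2\le N^2$ comparisons between entries of its maximum in (1.1). By lemma 4, each comparison changes at most $(3N^4K)^{N-1}$ times. This proves (a). Summing over the $NK$ decisions with $i\ge1$ proves (b). Q.E.D.

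## 3. A PROCESS ATTAINING THE ORDER OF THE BOUND

**THEOREM 2** Let $N\ge2$ and $m\ge2$, and put $\tau=8N^2\lceil\log_2(8m^N)\rceil+1$. There is a mixed process with the following properties.

(a) It has at most $(m+2)N^2$ types, all but at most $\lceil\log_2N\rceil+2$ of which are concave.

(b) It has concave types $k_1,\dots,k_{m-1}$ such that, for $0\le s<m^N$,

$$a_{\tau+s}(N,k_j)=\begin{cases}1&\text{if }(s\bmod m)<j,\\0&\text{otherwise.}\end{cases} \tag{3.1}$$

In each of these cases the optimal action is unique.

**COROLLARY 1** The inequalities (1.2) and (1.3) hold for $K\ge4N^2$.

**PROOF** The upper bounds are theorem 1. For the lower bounds take $m=\lfloor K/N^2\rfloor-2\ge2$, so that $K/(3N^2)<(m+3)/3\le5m/6$. By (3.1), the decision $(N,k_1)$ has at least $2m^{N-1}-1\ge m^{N-1}$ reversals. The actions (3.1) together determine $s\bmod m$, so the rule changes at least $m^N-1\ge(5m/6)^N$ times. Q.E.D.

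**REMARK 2** The proof of theorem 2 keeps $v_i$ close to $i^2$ and stores the counter $x_i$ in the small deviation of $v_i-v_{i-1}$ from $2i-1$. Each counter is stored on a much smaller scale than the preceding one. Triangular difference systems on widely separated scales were used by Kawamura {5} for differential equations. The multiplication of oscillations by successive piecewise linear maps is familiar from neural networks; see Telgarsky {12}.

The difficulty here is that the same types arrive in every state. A type intended for one state also acts in others, and its effect there may be far larger than the stored counters. We shall arrange that these effects cancel when the FEs of adjacent states are subtracted.

### 3.1 Definition of the process

Recall that $B=8m^N$, so that $B\ge32$ and $B\ge4N^2$. Put

$$\varepsilon=B^{-3N},\qquad\delta=\varepsilon^2,\qquad\pi=B\delta,\qquad\alpha_l=\varepsilon\delta^{l-1}. \tag{3.2}$$

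Two forms of reward will be used.

A *lot* of size $d$ and value $\rho$ is the concave type $h(r)=\rho\min(r,d)/d$.

A *quadratic type* has $h(r)=r^2+\kappa_r$, where $\kappa_0=0$ and the offsets $\kappa_1,\dots,\kappa_N$ lie either all in $[0,1]$ or all in $[-1,0]$. Its second differences and $h(1)$ are nonnegative, so it is convex and nondecreasing.

To each pair $(l,i)$ with $1\le l\le i\le N$ we attach lots of size $d=i-l+1$, which lead from state $i$ to state $l-1$. Let $C_{l,i}=i^2-(l-1)^2$. Then

$$C_{l,i}\ge d^2,\qquad C_{l+1,i+1}-C_{l,i}=2d\ge2. \tag{3.3}$$

The types are the following.

**(1) Counting lots.** Let $\varphi_{l,i}=g_l$ if $i=l$, and $\varphi_{l,i}=f_l$ if $i>l$. For each term $w(q-x)^+$ of $\varphi_{l,i}$, attach to $(l,i)$ a lot of value $C_{l,i}+\alpha_lq$ and probability $\delta w$. Denote the total probability of these lots by $P_{l,i}$, and put $P_{l,N+1}=0$. The type $k_j$ of theorem 2 is the lot coming from the $j$-th term of $g_N$.

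**(2) Balancing lots.** Attach to $(l,i)$ one lot of value $C_{l,i}+1$ and probability

$$b_{l,i}=\begin{cases}(N-l+1)\pi&i=N,\\ \pi-P_{l+1,i+1}&i<N,\ l\ge2,\\ \pi-P_{2,i+1}-P_{1,i+1}&i<N,\ l=1.\end{cases} \tag{3.4}$$

These numbers are positive by lemma 3(a).

**(3) Regulators.** For $0\le e<\lceil\log_2N\rceil$, take a quadratic type of probability $2^eN\pi$. Its offset at $r\ge1$ is the coefficient of $2^e$ in the binary expansion of $r-1$.

**(4) The clock.** This is a quadratic type of probability $2\varepsilon$. Its offsets $\gamma_r\in[\frac14,1]$ will be chosen in lemma 5.

**(5) The starter.** This is a quadratic type of probability $1/(2N)$. Its offsets $\sigma_r\in[-1,0]$ will be chosen in lemma 6.

**(6) The null type.** This has $h=0$ and takes the remaining probability.

Define

$$A_{l,i}=\sum_{j=0}^{N-i}b_{l+j,i+j}+\sum_{j=1}^{N-i}P_{l+j,i+j}.$$

This is the total probability of the lots of size $i-l+1$ whose value is at least $C_{l,i}+1$. From (3.4) we get

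$$A_{l,i}=(N-l+1)\pi\quad(l\ge2),\qquad A_{1,i}=N\pi-P_{1,i+1}. \tag{3.5}$$

The lots of size $d$ therefore have total probability

$$A_{1,d}+P_{1,d}=N\pi+P_{1,d}-P_{1,d+1}. \tag{3.6}$$

It follows that the types (1)–(3) together have probability at most $4N^2\pi\le B^2\varepsilon^2$. The types (1)–(4) together have probability at most $B\varepsilon<\frac12$, so (6) is well defined. Every reward lies between $0$ and $N^2+1\le B$.

The number of counting lots is

$$mN(N-1)/2+2m(N-1)+m-1\le mN^2.$$

There are $N(N+1)/2$ balancing lots and at most $2N+1$ other types, which together number at most $2N^2$. Only the types (3)–(5) can fail to be concave. This proves theorem 2(a).

### 3.2 Analysis of the process

Write $u_i(t)=v_i(t)-i^2$ and $z_{l,i}=u_i-u_{l-1}$. We call a time $t$ *tame* if $0\le u_i(t)\le\frac18$ for all $i$. The *gain* of a type $h$ in state $i$ is

$$\max_{0\le r\le i}\{h(r)+v_{i-r}(t)-v_i(t)\}\ge0.$$

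Since $\beta=1$, the expected gain equals $u_i(t+1)-u_i(t)$. In particular $u_i$ is nondecreasing in $t$.

**LEMMA 5** The offsets of the clock can be chosen, independently of those of the starter, so that at every tame time $t$ and for $1\le i\le N$,

$$u_i(t+1)-u_i(t)=\sum_{l=1}^i\Big[\alpha_l-\Lambda_lz_{l,i}(t)+\alpha_{l+1}\varphi_{l,i}\big(z_{l,i}(t)/\alpha_l\big)\Big]. \tag{3.7}$$

Here the constants $\Lambda_l\ge0$ do not depend on $i$, and $\sum_l\Lambda_l\le3\varepsilon$.

**PROOF** At a tame time, $v_i$ is strictly increasing and convex in $i$, and $|z_{l,i}|\le\frac18$. We compute the gains in state $i$.

*Lots of size $d\le i$.* Put $l=i-d+1$. The function $h(r)+v_{i-r}$ is convex for $0\le r\le d$ and decreasing for $r\ge d$. So a lot of value $\rho$ has gain

$$(\rho-C_{l,i}-z_{l,i})^+.$$

By (3.3), and since $0\le\alpha_lq\le\varepsilon B\le\frac18$, the lots of size $d$ fall into three groups.

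- Those attached to $(l-j,i-j)$, $j\ge1$, have $\rho\le C_{l,i}-1$ and gain nothing.
- The counting lots attached to $(l,i)$ contribute $\sum\delta w(\alpha_lq-z_{l,i})^+=\alpha_{l+1}\varphi_{l,i}(z_{l,i}/\alpha_l)$.
- The others have $\rho\ge C_{l,i}+1$ and contribute a constant minus $A_{l,i}z_{l,i}$.

*Lots of size $d>i$.* Now $h(r)+v_{i-r}$ is convex for $0\le r\le i$, and $h(i)=\rho i/d\ge di\ge i^2+1$. So the gain is $\rho i/d-i^2-u_i$. By (3.6), these lots have total probability $(N-i)N\pi+P_{1,i+1}$.

*Quadratic types.* For $0<r<i$ we have

$$h(r)+v_{i-r}-v_i\le1-2r(i-r)+\tfrac18<0,$$

so the gain is $(\kappa_i-u_i)^+$. Hence the starter contributes nothing, the clock contributes $2\varepsilon(\gamma_i-u_i)$, and the regulators together contribute $(i-1)N\pi(1-u_i)$.

We now collect the linear terms. For $l\ge2$, the coefficient of $-z_{l,i}$ is $\Lambda_l=(N-l+1)\pi$ by (3.5). The coefficient of $-z_{1,i}=-u_i$ is

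$$(N\pi-P_{1,i+1})+\big((N-i)N\pi+P_{1,i+1}\big)+(i-1)N\pi+2\varepsilon=N^2\pi+2\varepsilon=:\Lambda_1.$$

None of these depends on $i$, and their sum is at most $2N^2\pi+2\varepsilon\le3\varepsilon$.

The constant term is $2\varepsilon\gamma_i+D_i$, where $D_i$ comes from the types (1)–(3) alone. It satisfies $0\le D_i\le B\cdot B^2\varepsilon^2\le\varepsilon/4$. Choose

$$\gamma_i=(\alpha_1+\dots+\alpha_i-D_i)/(2\varepsilon).$$

Since $\varepsilon\le\alpha_1+\dots+\alpha_i\le2\varepsilon$, we have $\gamma_i\in[\frac14,1]$, and (3.7) follows. Q.E.D.

Fix the clock in this way, and put $t_0=\tau-1=8N^2\lceil\log_2B\rceil$. Note that $t_0\le B^2$.

**LEMMA 6** The offsets of the starter can be chosen so that $v_i(t_0)=i^2$ for all $i$.

**PROOF** The value $v_i(t_0)$ is continuous in $\sigma_i$ and does not depend on $\sigma_j$ for $j>i$. We may therefore choose $\sigma_1,\sigma_2,\dots$ successively by the intermediate value theorem, once the two ends of $[-1,0]$ have been checked.

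Let $\sigma_i=-1$. With $i$ units, the total reward from the starter is at most $i^2-1$. Indeed, using all units at once brings $i^2-1$, and using them in portions $r<i$ brings at most $\sum r^2\le(i-1)i$. The expected reward from all other types in $t_0+1$ periods is at most

$$(t_0+1)\cdot B\varepsilon\cdot B\le2B^4\varepsilon<1.$$

Hence $v_i(t_0)<i^2$.

Let $\sigma_i=0$, and put $E(t)=i^2-v_i(t)$. As long as $E(t)>0$, the action $r=i$ shows that the starter gains at least $E(t)$ and the clock gains at least $\frac14$. Thus

$$E(t+1)\le\Big(1-\frac1{2N}\Big)E(t)-\frac\varepsilon2.$$

Suppose $E(t_0)>0$. Then $E$ is positive at all earlier times as well. Since $E(0)\le N^2$ and $(1-1/(2N))^{2N}\le\frac12$, we obtain $E(t_0)\le N^2B^{-4N}-\varepsilon/2\le0$, a contradiction. Hence $v_i(t_0)\ge i^2$. Q.E.D.

**PROOF of THEOREM 2(b)** Define

$$\xi_i(s)=\big(u_i(t_0+s)-u_{i-1}(t_0+s)\big)/\alpha_i.$$

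We shall prove by induction on $s$ that

$$|\xi_i(s)-x_i(s)|\le\varepsilon B^{2i}\qquad(1\le i\le N,\ 0\le s<m^N). \tag{3.8}$$

The right side is at most $B^{-N}<\frac14$. For $s=0$, the left side is zero by lemma 6.

Suppose (3.8) holds at a given $s$. Then $|\xi_l(s)|\le B$ for all $l$, and so

$$u_i(t_0+s)=\sum_{l\le i}\alpha_l\xi_l(s)\le2\varepsilon B\le\tfrac18.$$

Also $u_i(t_0+s)\ge u_i(t_0)=0$. The time $t_0+s$ is therefore tame.

Subtract (3.7) for $i-1$ from (3.7) for $i$; for $i=1$ there is nothing to subtract. We have $z_{l,i}-z_{l,i-1}=\alpha_i\xi_i$ for $l<i$, and $z_{i,i}=\alpha_i\xi_i$. Dividing by $\alpha_i$, we get

$$\xi_i(s+1)=\xi_i(s)+1+(f_{i-1}-g_{i-1})(\xi_{i-1}(s))+R_i, \tag{3.9}$$

where the term in $f_{i-1}-g_{i-1}$ is absent for $i=1$, and

$$R_i=-\xi_i\sum_{l\le i}\Lambda_l+\sum_{l<i}\frac{\alpha_{l+1}}{\alpha_i}\Big[f_l\Big(\frac{z_{l,i}}{\alpha_l}\Big)-f_l\Big(\frac{z_{l,i-1}}{\alpha_l}\Big)\Big]+\delta g_i(\xi_i).$$

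The Lipschitz constant of a shortage function is the sum of its weights. By lemmas 3(a) and 5, the three terms of $R_i$ are at most $3\varepsilon B$, $\delta B^2$ and $2\delta B^2$ in absolute value. Hence $|R_i|\le4\varepsilon B$.

Now compare (3.9) with (1.6). Since $f_{i-1}-g_{i-1}$ has Lipschitz constant at most $B$, the step from $s$ to $s+1$ increases $|\xi_i-x_i|$ by at most

$$4\varepsilon B+B\cdot\varepsilon B^{2i-2}\le5\varepsilon B^{2i-1}.$$

The error starts at zero and there are fewer than $m^N=B/8$ steps. So it stays below $\varepsilon B^{2i}$, and the induction is complete.

Finally, $k_j$ is a lot of size $1$ and value $C_{N,N}+\alpha_N(j-\frac12)$. In state $N$ at time $\tau+s=t_0+s+1$, the action $r=1$ is strictly better than every $r\ge2$. Its advantage over $r=0$ is

$$\alpha_N\big(j-\tfrac12-\xi_N(s)\big).$$

By (3.8), this is positive if $x_N(s)=s\bmod m$ is less than $j$, and negative otherwise. Q.E.D.

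**REMARK 3** Statement (3.1) consists of finitely many strict inequalities, each continuous in $\beta$. It therefore holds for the same types whenever $\beta<1$ is sufficiently close to $1$.

**REMARK 4** The advantages in (3.1) are very small, and we claim no lower bound on the loss from using a monotone rule. Some smallness is unavoidable. Consider a mixed process with rewards at most $\bar h$. Each $v_i(t)$ is nondecreasing in $t$ and lies in $[0,N\bar h]$, so $v_N-v_{N-1}$ has total variation at most $2N\bar h$. The advantage of $r=1$ over $r=0$ can thus pass between $\eta$ and $-\eta$ at most $N\bar h/\eta$ times.

## 4. APPLICATIONS

### 4.1 Target attacking problem

In this problem, studied by Mastran and Thomas {9} and in {4, section 4.1}, the units are torpedoes and $h_k(r)$ is the value of firing $r$ of them at a target of type $k$. Derman, Lieberman and Ross {3} treated a corresponding investment model. When every $h_k$ is concave, the optimal salvo can only grow as the end of the mission approaches. A very small number of convex types destroys this property.

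**COROLLARY 2** Let $H\ge4$ and $N=\lceil\log_2H\rceil$. There is a mixed target attacking problem with $N$ torpedoes and at most $4N^2$ types, all but at most $\lceil\log_2N\rceil+2$ of them concave, with the following property. For one concave type and a full stock, the unique optimal action alternates between firing one torpedo and holding fire at all successive times from $8N^2(N+3)+1$ to $H$.

**PROOF** Take $m=2$ in theorem 2. Q.E.D.

Thus $O(\log H)$ torpedoes and $O(\log^2H)$ types, of which $O(\log\log H)$ are convex, force a reversal in all but $O(\log^3H)$ of $H$ periods. The number of torpedoes is nearly the least possible. By theorem 1, $H/2$ reversals require $N\log(3N^4K)\ge\log(H/2)$. If $K$ is bounded by a power of $\log H$, this gives $N=\Omega(\log H/\log\log H)$.

### 4.2 Purchasing problem

This problem goes back to Morris {10}. Here $i$ units are still to be bought, and $r$ units cost $c_k(r)$ on a day with price list $k$. It is the process (1.1) with rewards $-c_k$. A list has a quantity discount if $c_k$ is concave and a quantity premium if $c_k$ is convex. Section 4.2 of {4} treats the two kinds of market separately. The next corollary shows that they cannot be combined, even when every list is arbitrarily close to a common constant unit price.

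**COROLLARY 3** Let $K\ge4N^2$ and $0<\eta<1$. Consider purchasing problems with $\beta=1$ and at most $K$ lists in which

(1) every marginal price $c_k(r)-c_k(r-1)$ lies in $[1-\eta,1]$, and

(2) apart from at most $\lceil\log_2N\rceil+2$ quantity-discount lists, every list has a quantity premium.

Among these problems, the largest number of reversals of a decision satisfies (1.2), and the largest number of changes of the rule satisfies (1.3).

**PROOF** The upper bounds are theorem 1. For the lower bounds take the process used in corollary 1 and put $c_k(r)=r-\eta h_k(r)/B$. Since $h_k$ is nondecreasing with values in $[0,B]$, condition (1) holds. Condition (2) follows from theorem 2(a). By induction in (1.1), the minimum expected cost is $i-\eta v_i(t)/B$, and the optimal actions are the same as in the original process. Q.E.D.

We do not know whether a number of quantity-discount lists independent of $N$ can give the same exponents.

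### 4.3 Knapsack problem with a deadline

Call a type *indivisible* if, for some $d\ge1$ and $\rho\ge0$, it has $h(r)=\rho$ for $r\ge d$ and $h(r)=0$ for $r<d$. With such types, (1.1) is the dynamic and stochastic knapsack problem of Papastavrou, Rajagopalan and Kleywegt {11}. It is also the time-homogeneous case of the group booking model of Lee and Hersh {7}.

When all sizes are equal, each decision has at most one reversal, which motivates the switch-over policies of Lin, Lu and Yao {8}. For unequal sizes, monotonicity is known to fail; see {11}, Kleywegt and Papastavrou {6}, and Brumelle and Walczak {2}. For general Markovian decision processes with the horizon given in binary, Balaji et al. {1} proved that finding the optimal first action is EXPTIME-complete. Their transitions, however, are designed separately in each state and may form cycles. We know of no earlier determination of the order of the number of reversals in the knapsack problem.

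**COROLLARY 4** Let $K\ge4N^2$. Among processes with $\beta=1$ and at most $K$ types, all indivisible, the largest number of reversals of a decision satisfies (1.2), and the largest number of changes of the rule satisfies (1.3).

**PROOF** Only the lower bounds need proof. Make three changes in section 3.1.

(1) Replace each lot by the indivisible type with the same size, value and probability.

(2) Delete the regulators, and delete the term $-P_{1,i+1}$ from (3.4).

(3) Replace each of the clock and the starter by $N$ indivisible types. The $d$-th of these has size $d$, value $d^2+\gamma_d$ or $d^2+\sigma_d$ respectively, and the full probability of the type replaced.

There are still at most $(m+2)N^2$ types. The former lots have total probability at most $(N^2+N)\pi\le B^2\varepsilon^2$, and together with the clock types at most $B\varepsilon$. The starter types have total probability $\frac12$.

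Consider a tame time and a state $i$. A former lot of size $d\le i$ has the same gain as before, and one of size $d>i$ gains nothing. Among the clock and starter types, only those of size $i$ can gain, and their gains are those found in lemma 5. Since now $A_{1,i}=N\pi$, lemma 5 holds with $\Lambda_1=N\pi+2\varepsilon$, the $\gamma_i$ being chosen by the same formula from the new $D_i$.

The proof of lemma 6 applies unchanged, with the clock and starter types of size $i$ supplying the gains used there. Hence (3.1) holds, and the count in corollary 1 completes the proof. Q.E.D.
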